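# FracMinHash with O(S) hashes matches every S-bit streaming comparison of two large k-mer sets

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation** Guarantees for FracMinHash have been derived one similarity measure at a time. They do not tell us whether some other measure could be estimated far more economically by a different method.

**Theoretical contributions** Consider any question about the sizes of the Venn regions of two *k*-mer sets. Suppose that a one-pass algorithm with *S* bits of memory answers it from files in which *k*-mers may repeat and come in any order. We prove that FracMinHash sketches with *O(S)* expected hashes each answer it with the same accuracy and an arbitrarily small constant loss in confidence. For any fixed number of sets and *p* passes, *O(pS)* hashes per set suffice, if each retained hash is also looked up in the other sets. We assume ideal hashing, sets that together fill at most half of the universe, and sets that exceed their sketches by a squared logarithmic factor.

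**Practical contributions** Under these assumptions, one formula gives both a sufficient number of hashes for any numerical measure and a lower bound of the same order on the memory, in bits, of every competing algorithm.

**Keywords** Sketching, FracMinHash, k-mer, Similarity, Streaming, Lower bounds

## Introduction

Genomes and metagenomes are routinely compared through their sets of *k*-mers. These sets are large, and they arrive as files in which the same *k*-mer can occur many times. FracMinHash [10], which goes back to a sampling scheme of Broder [2], handles both difficulties by keeping the *k*-mers whose hash values fall below a scale factor *s*.

Rahman Hera and Koslicki [17] asked which measures can be estimated from such sketches, and how small *s* may be. They analyzed the cosine similarity and several other ratios of set sizes, and recommended a scale factor inversely proportional to the size of the smaller set. Measures of other forms were left open. Behind their study lies a broader question: is there any comparison of sets that can be done in small memory, but not with a comparably small FracMinHash sketch?

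Tight lower bounds are known for particular problems, such as counting distinct elements [3, 9] and estimating an intersection [16]. The closest general result that we know of is due to Ghazi, Kamath and Sudan [7]. For two parties who each hold an entire set, they determine the communication cost of every permutation-invariant decision problem up to roughly a fourth power and an additive logarithm. Other general simulations produce linear sketches from algorithms that support deletions [13], or mergeable summaries from deterministic algorithms for total symmetric functions [6]. In those simulations, the sketch depends on the algorithm.

In this paper, we show that the single scheme FracMinHash matches every streaming algorithm that tolerates repeats, with a *linear* relation between hashes and bits. The result covers all questions about the Venn diagram of a fixed number of sufficiently large sets. It needs no continuity or algebraic form, allows arbitrary promises on the input, and does not relax the error tolerance. For two sets and one pass, each set is sketched on its own. Otherwise, we use a common scale factor or one extra pass.

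The proof reconstructs an approximate Venn diagram from the sketches and runs the competing algorithm on a synthetic input with that diagram. We show that suitably placed repeats prevent the algorithm from noticing the reconstruction error. Two ingredients are adapted from earlier work: the information method of Bar-Yossef et al. [1], and the correlation argument of Hadar et al. [8]. Related combinations of disjointness and Gap-Hamming lower bounds appear in [16, 19]. A third step passes from random region sizes to exact ones. The analogous difficulty for Gap-Hamming was resolved, by other means, by Rao and Yehudayoff [18].

## Preliminaries

The number $m$ of sets is fixed. Constants hidden in asymptotic notation depend only on $m$, and $\log$ denotes the binary logarithm.

**Venn vectors and tasks** An input consists of nonempty subsets $A_1,\dots,A_m$ of a finite universe $\Omega$. The *type* of an element $x$ is $\{j:x\in A_j\}$. The *Venn vector* $v$ lists the number $v_t$ of elements of each nonempty type $t$. We write $n_j(v)=\sum_{t\ni j}v_t=|A_j|$.

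A *task* assigns to each $v$ a set $\mathrm{Ans}(v)$ of acceptable answers. For example, estimating a measure $\mathcal D$ within $\pm\epsilon$ corresponds to $\mathrm{Ans}(v)=[\mathcal D(v)-\epsilon,\mathcal D(v)+\epsilon]$. A promise is expressed by accepting every answer outside it. **All theorems concern inputs with $|A_1\cup\dots\cup A_m|\le|\Omega|/2$.**

**Streaming algorithms** File $j$ lists every element of $A_j$ at least once, labeled by $j$. The files are concatenated. Both their order and the order within each file are arbitrary. An algorithm makes $p$ passes and keeps $S\ge1$ bits between consecutive entries. It may use unlimited computation and a free read-only random string. Its answer is a function of this string and its final memory. It *solves a task with error $\gamma$* if, on every presentation of every input, its answer is acceptable with probability at least $1-\gamma$.

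**FracMinHash sketching** Let the values $h(x)$, $x\in\Omega$, be independent and uniform in $[0,1]$. Then
$$\mathbf{FRAC}_s(A)=\{h(x): x\in A,\ h(x)\le s\}.$$
Each $A_j$ has a scale factor $s_j\in(0,1]$, chosen independently of $h$. We call $s_j$ *$K$-safe* if
$$s_j=1,\qquad\text{or}\qquad |A_j|\ge K\log^2K\ \text{ and }\ s_j\ge K/|A_j|. \tag{1}$$
When $|A_j|\ge K\log^2K$, the smallest safe choice keeps $K$ hashes in expectation. Smaller sets are stored whole.

**Screening** A *screened* sketch also records the type of each retained element. This takes one more pass, in the manner of [12, 15]. Elements of type $t$ are then observed at rate $s_t=\max_{j\in t}s_j$. If all scale factors are equal, ordinary sketches already contain this information.

**Distances between distributions** We use the total variation distance $\mathrm{TV}$, the divergence $\mathrm{KL}$, and the Hellinger metric $d$, where $d^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. Recall that $\mathrm{TV}\le\sqrt2\,d$ and $2d^2\le \mathrm{KL}$.

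A binomial variable with variance $V$ is within $O(V^{-1/2})$ in total variation of the rounded normal variable with the same mean and variance [4, Section 7.1]. Comparing two normal laws with equal means gives, for integers $|k|\le N/8$,
$$\mathrm{TV}\Big(\mathrm{Bin}(N,\tfrac34)+k,\ \mathrm{Bin}(N,\tfrac34+\tfrac kN)\Big)=O\big(N^{-1/2}+|k|/N\big). \tag{2}$$

## Theoretical Results

In Theorems 1–3, a $p$-pass, $S$-bit algorithm solves a task with error $\gamma$. We take $0<\delta<1/6$ and set
$$K=c_m\,pS/\delta^{12},$$
where $c_m$ is a sufficiently large constant depending only on $m$. The proofs are collected in Section Methods.

**Theorem 1** *There is a randomized decoder which, given any $K$-safe scale factors and the screened sketches of $A_1,\dots,A_m$, returns an acceptable answer with probability at least $1-\gamma-\delta$. In particular, ordinary sketches suffice if they share a scale factor that is $K$-safe for the smallest set.*

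*Proof* See Section Proofs of theorems. □

A common scale factor is costly when one set is much larger than another. To compete with a one-pass algorithm on two sets, it is unnecessary.

**Theorem 2** *Let $m=2$ and $p=1$. There is a randomized decoder which, given any $K$-safe $s_1,s_2$ and the ordinary sketches $\mathbf{FRAC}_{s_1}(A_1)$ and $\mathbf{FRAC}_{s_2}(A_2)$, returns an acceptable answer with probability at least $1-\gamma-\delta$.*

*Proof* See Section Proofs of theorems. □

The linear dependence on $S$ cannot be improved. Estimating $|A_1|$ within a factor $1\pm\epsilon$ needs $\Omega(\epsilon^{-2})$ hashes, while $O(\epsilon^{-2}+\log|\Omega|)$ bits suffice [11].

### Safety conditions for evaluating a measure on the sketches

In practice, one simply evaluates the measure on the sketches. Call $\mathcal D$ *scale-invariant* if $\mathcal D(rv)=\mathcal D(v)$ for all positive integers $r$. Every measure in Table 1 of [17] has this property.

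**Theorem 3** *Let $\gamma\le1/3$, and let all sets share a $K$-safe scale factor $s$ for which $1/s$ is an integer. Let $v$ and $X$ be the Venn vectors of the sets and of their sketches. With probability at least $1-\delta$,*
$$\mathrm{Ans}(v)\cap\mathrm{Ans}(X/s)\ne\emptyset.$$
*In particular, if the algorithm estimates a scale-invariant $\mathcal D$ within $\pm\epsilon$ on all inputs, then $|\mathcal D(X)-\mathcal D(v)|\le2\epsilon$ with probability at least $1-\delta$.*

*Proof* See Section Proofs of theorems. □

### Recommended sketch size for a numerical measure

Consider a task with a promise $\mathcal V$ in which $\mathrm{Ans}(v)$ is a nonempty real interval for each $v\in\mathcal V$. Two vectors of $\mathcal V$ *conflict* if their intervals are disjoint. With $N_j=\max\{n_j(v),n_j(v')\}$, define
$$H_{\rm scr}(v,v')=\sum_t\frac{(\sqrt{v_t}-\sqrt{v'_t})^2}{\min_{j\in t}N_j}$$
and, for $m=2$,
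$$H_{\rm one}(v,v')=\sum_t\frac{(\sqrt{v_t}-\sqrt{v'_t})^2}{\max\{N_1,N_2\}}+\sum_{j=1}^2\frac{\big(\sqrt{n_j(v)}-\sqrt{n_j(v')}\big)^2}{N_j}.$$
Let $\kappa_{\rm scr}$ and $\kappa_{\rm one}$ be the maxima of $1/H_{\rm scr}$ and $1/H_{\rm one}$ over conflicting pairs. These are analogues of the Hellinger modulus in statistical estimation [5].

**Theorem 4** *Let $\kappa$ be $\kappa_{\rm scr}$ in (a) and $\kappa_{\rm one}$ in (b). Suppose that $\kappa\ge2$ and that every set allowed by $\mathcal V$ has at least $\kappa\log^2\kappa$ elements. For error $1/3$:*

*(a) Screened sketches with $O(\kappa)$ expected hashes per set solve the task, and every algorithm has $pS=\Omega(\kappa)$.*

*(b) For $m=2$, ordinary sketches with $O(\kappa)$ expected hashes per set solve the task, and every one-pass algorithm has $S=\Omega(\kappa)$.*

*Proof* See Section Proofs of theorems. □

**Table 1** Relative error $\epsilon$ under the promise that the measure is at least $\tau$, for $\epsilon,\tau\le1/10$ and a sufficiently large universe

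| Measure | $\kappa_{\rm one}$ | $\kappa_{\rm scr}$ |
|---|---|---|
| Jaccard similarity | $\Theta(\epsilon^{-2}\tau^{-1})$ | $\Theta(\epsilon^{-2}\tau^{-1})$ |
| Bray–Curtis dissimilarity | $\Theta(\epsilon^{-2}\tau^{-1})$ | $\Theta(\epsilon^{-2}\tau^{-1})$ |
| Cosine similarity | $\Theta(\epsilon^{-2}\tau^{-2})$ | $\Theta(\epsilon^{-2}\tau^{-1})$ |

The Bray–Curtis entry in Table 3 of [17] depends only on $s|A\cap B|$ and $\epsilon$, and needs a further condition of this kind. If two sets differ in one element, their sketches coincide with probability $1-s$.

## Methods

### Constructing synthetic inputs

Fix the algorithm and put $C=2mpS$. Let $\eta>0$ be sufficiently small in terms of $m$. Files are read in the order $1,\dots,m$, and file $j$ consists of two consecutive *segments*, $(j,0)$ and $(j,1)$.

A *key* is an element that has not yet been named. Its *pattern* is the set of segments that list it. There are $3^{|t|}$ patterns of type $t$. Given keys with patterns, a *run* names them by uniformly random distinct elements of $\Omega$, shuffles each segment independently, and executes the algorithm. Keys with the empty pattern are named but never listed. Every run used in the theorems has at most $1+O(\eta)$ times as many keys as the true input, so enough names exist.

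A run whose keys have Venn vector $v$ answers in $\mathrm{Ans}(v)$ with probability at least $1-\gamma$, whatever the patterns. In the *canonical run* $G(v)$, the pattern counts of each type $t$ are chosen independently, and uniformly among all nonnegative integer vectors with sum $v_t$. Two runs are *close* if their answers are within $O(\eta)$ in total variation.

**Lemma 1** *Let $0\le M_t\le v_t$. Take the keys of $G(v-M)$ and add $M_t$ keys of each type $t$, with any patterns chosen independently of the former keys. The resulting stream is within $O\big(\sum_{t:M_t>0}M_t/v_t\big)$ in total variation of that of $G(v)$.*

*Proof* Condition on the added patterns. With $\ell=3^{|t|}$, the pattern counts of type $t$ are uniform on a subset of the canonical possibilities. The relative size of this subset is
$$\prod_{i=1}^{\ell-1}\frac{v_t-M_t+i}{v_t+i}\ge1-\frac{\ell M_t}{v_t}.$$
The pattern counts determine the law of the stream. □

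### Hiding keys among repeats

A *decoy* of type $t$ and weight $k$ is a group of $k$ keys with a common random pattern. It has a uniformly random *side* $o\in\{0,1\}$ and occurs in all segments $(j,o)$, $j\in t$. It also occurs in each $(j,1-o)$, $j\in t$, according to an independent fair *optional bit*.

Consider a run made of decoys and of keys with fixed patterns. Its *public data* are the algorithm's random string, all names, and the sides of the decoys. Its *transcript* $\Pi$ lists the memory after every segment of every pass, and has $C$ bits. Its *view* consists of the public data and the transcript, and determines the answer.

Given the public data, different segments use independent shuffles and optional bits. A transcript occurs exactly when each segment takes its prescribed incoming memories to its prescribed outgoing ones. Hence
$$\Pr[\Pi=\pi\mid\text{public data}]=\prod_{\text{segments }e}f_e(\pi), \tag{3}$$
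where $f_e$ depends on the fixed patterns only through which of them contain $e$.

A *move* is a pair of types $(t,t')$ of one of two kinds:

1. $t$ is nonempty and $t'=\emptyset$.
2. $m=2$, $p=1$, $t=\{1,2\}$ and $t'=\{2\}$.

Put $J=t\setminus t'$. A *probe* of weight $k$ for this move is a group of $k$ keys with pattern $Q\cup P$. Here $Q$ is a fixed pattern of type $t'$, and $P\subseteq J\times\{0,1\}$ varies.

**Lemma 2** *Suppose that a run consists of keys with fixed patterns, decoys of weight $k$, and a probe of weight $k$. Suppose that for each $j\in J$ there are at least $M\ge1$ decoys of one type $t_j\ni j$. If $V_P$ is the law of the view, then $d^2(V_P,V_{P'})=O(C/M)$ for all $P,P'\subseteq J\times\{0,1\}$.*

*Proof* First let $Q=\emptyset$, and define $V_P$ for every pattern $P$. Equation (3) gives $V_PV_{P'}=V_{P\cap P'}V_{P\cup P'}$ pointwise. This yields the cut-and-paste identity of [1]:
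$$d(V_P,V_{P'})=d(V_{P\cap P'},V_{P\cup P'}). \tag{4}$$

Fix $j\in J$, and write $F_o=t_j\times\{o\}$ and $F=F_0\cup F_1$. Temporarily make the probe one more decoy of type $t_j$. Given the public data, the optional-bit vectors $Z_i$ of the decoys of this type are independent. Therefore
$$\sum_i I(\Pi;Z_i\mid\text{public data})\le C.$$
These decoys are exchangeable, so the probe's term is at most $C/M$.

That term is the average, over the probe's side and optional bits, of the divergence of $V_P$ from the mixture for that side. Each choice has probability at least $2^{-m-1}$, and $F$ is possible on both sides. By $2d^2\le\mathrm{KL}$ and the triangle inequality,
$$d(V_P,V_F)=O(\sqrt{C/M})\qquad\text{whenever } F_o\subseteq P\subseteq F \text{ for some } o.$$

For any $P\subseteq F$, equation (4) gives $d(V_P,V_F)=d(V_{F_0\cup P},V_{F_1\cup P})=O(\sqrt{C/M})$. This includes $P=\emptyset$. Thus $d(V_P,V_\emptyset)=O(\sqrt{C/M})$ for every $P\subseteq\{j\}\times\{0,1\}$.

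For disjoint $P,P'$, equation (4) also gives
$$d(V_{P\cup P'},V_\emptyset)=d(V_P,V_{P'})\le d(V_P,V_\emptyset)+d(V_{P'},V_\emptyset).$$
Splitting a pattern by files completes the proof for moves of the first kind.

For the second kind, the joint law of the public data and the transcript of file 1 does not depend on $Q$. It therefore obeys the bound just proved. Since there is only one pass, the rest of the transcript is generated from these by a random procedure that does not depend on $P$. This cannot increase $d$. □

**Lemma 3** *Take the keys of $G(v)$, any further keys with fixed patterns, and a probe of weight $k$. If $k\le\eta^3n/C$, where $n=\min_{j\in J}n_j(v)$, then the runs for any two values of $P$ are close.*

*Proof* We may assume $k\ge1$. For each $j\in J$, choose $t_j\ni j$ with $v_{t_j}\ge n/2^m$. Put $M=\lfloor\eta n/(2^mk)\rfloor=\Omega(C/\eta^2)$. For each distinct chosen type, reduce its canonical count by $Mk$ and add $M$ decoys of weight $k$. By Lemma 1, this changes the run by $O(\eta)$. Now condition on the canonical patterns and apply Lemma 2. □

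### Hiding sampling errors

Lemma 3 hides changes of order $n/C$. Sampling errors can have order $n/\sqrt K$, so that lemma alone would require $K$ of order $C^2$. The next lemma removes this loss. Its proof follows the argument of [8].

**Lemma 4** *Let $(a_i,b_i)\in\{\pm1\}^2$, $i\le N$, be independent pairs with law $(1+\theta a_ib_i)/4$, where $|\theta|\le1/2$. Let $\Pi$ take finitely many values, with $\Pr[\Pi=\pi\mid a,b]=f_\pi(a)g_\pi(b)$, and denote its law by $\Pi_\theta$. Let $D_i$ be the sum, over pairs of values of $(a_i,b_i)$, of the squared Hellinger distances between the corresponding conditional laws of $(\Pi,(a_l,b_l)_{l\ne i})$. Then*
$$\mathrm{KL}(\Pi_\theta\|\Pi_0)=O\Big(\theta^2\sum_iD_i\Big).$$

*Proof* The divergence between the laws of $(a,b)$ at $\theta$ and at $0$ is $I(a;b)$. At parameter $0$, the vectors $a$ and $b$ remain independent given $\Pi$. The divergence of a joint law from any product law is at least its mutual information. The chain rule therefore gives
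$$\mathrm{KL}(\Pi_\theta\|\Pi_0)\le I(a;b)-I(a;b\mid\Pi).$$
Put $U_i=(\Pi,a_{<i},b_{>i})$. Then
$$I(a;b\mid\Pi)=\sum_iI(a_i;b\mid\Pi,a_{<i})\ge\sum_iI(a_i;b_i\mid U_i).$$
It remains to show that $I(a_i;b_i)-I(a_i;b_i\mid U_i)=O(\theta^2D_i)$.

Given $a_{\le i}$ and $b_{\ge i}$, the vectors $a_{>i}$ and $b_{<i}$ are independent. Thus the likelihood of each value $u$ of $U_i$ factors as
$$\Pr[U_i=u\mid a_i,b_i]=\omega_u(1+x_ua_i)(1+y_ub_i),$$
with $\omega_u\ge0$ and $|x_u|,|y_u|\le1$. In particular, $\Pr[U_i=u]\le2\omega_u$.

Let $\Psi(\theta,x,y)$ be the mutual information of the law on $\{\pm1\}^2$ proportional to $(1+\theta ab)(1+xa)(1+yb)$. We claim that
$$\Psi(\theta,0,0)-\Psi(\theta,x,y)\le O\big(\theta^2(x^2+y^2)\big). \tag{5}$$
On $(-1,1)^3$, the function $\Psi$ is smooth and nonnegative, and it vanishes at $\theta=0$. Hence $\Psi/\theta^2$ extends smoothly. This extension is invariant under $(x,y)\mapsto(-x,-y)$, so its gradient in $(x,y)$ vanishes at $(0,0)$. Taylor's theorem proves (5) for $|x|,|y|\le1/2$. In the remaining cases, use $\Psi\ge0$ and $\Psi(\theta,0,0)=O(\theta^2)$.

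Averaging (5) bounds the required difference by $O\big(\theta^2\sum_u\omega_u(x_u^2+y_u^2)\big)$. Now flip $a_i$, and add the squared Hellinger distances between the laws of $U_i$ for the two values of $b_i$. The result is
$$\sum_u\omega_u\big(\sqrt{1+x_u}-\sqrt{1-x_u}\big)^2\ge\sum_u\omega_ux_u^2.$$
It is at most $D_i$, because $U_i$ is a function of $\Pi$ and the other pairs. The same argument applies to $y_u$. □

Lemma 4 concerns binomially distributed region sizes. A task may depend on exact sizes, so we remove the binomial noise one scale at a time. Let $e_t$ be the unit vector of type $t$, with $e_\emptyset=0$.

**Lemma 5** *Let $(t,t')$ be a move and let $n=\min_{j\in J}n_j(v)\ge2$. Put $\mu=v_t$ if $t'=\emptyset$, and $\mu=\min\{v_t,v_{t'}\}$ otherwise. Suppose that $\Delta$ is an integer and*
$$n\ge\eta^{-7}C\log^2n,\qquad|\Delta|\le\eta^2\mu,\qquad\Delta^2\le\eta^4\mu n/C. \tag{6}$$
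*Then $G(v)$ and $G(v+\Delta(e_t-e_{t'}))$ are close.*

*Proof* Assume $\Delta\neq0$. Choose types $t_j$ as in Lemma 3. For each distinct chosen type, set aside $M=\lfloor\eta n/2^m\rfloor$ keys as decoys of weight one. Let $w$ be the Venn vector of the remaining keys. Put
$$\sigma=\sqrt{C/(\eta n)}\le\eta^3/\log n,$$
so that $C/M=O(\sigma^2)$.

Fix a set of answers. Let $g(y)$ be the probability of answering in that set when the run consists of the decoys and the keys of $G(w+y(e_t-e_{t'}))$. By Lemma 1, it suffices to prove $|g(\Delta)-g(0)|=O(\eta)$. All arguments of $g$ below have absolute value at most $2\eta\mu$. All canonical counts of $t$, and of $t'$ if it is nonempty, stay at least $\mu/2$.

*Step 1: one key.* Treat one key as a probe. Lemmas 1 and 2 give
$$|g(y+1)-g(y)|=O(\sigma+1/\mu). \tag{7}$$

*Step 2: many keys.* Let $N\le\eta\mu$ be a positive multiple of four. Take the decoys and canonical keys with Venn vector
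$$w+(y-3N/4)e_t-(y+N/4)e_{t'}.$$
Add $N$ keys, using pairs $(a_i,b_i)$ as in Lemma 4. Key $i$ occurs in the segments $t'\times\{0\}$. It also occurs in $J\times\{0\}$ if $a_i=1$, and in $J\times\{1\}$ if $b_i=1$. Its type is $t'$ if $a_i=b_i=-1$, and $t$ otherwise.

The number $W$ of added keys of type $t$ has law $\mathrm{Bin}(N,(3-\theta)/4)$. By Lemma 1, the probability of answering in our set is
$$E\,g(y+W-3N/4)+O(N/\mu).$$

Condition on the public data and the canonical patterns. No segment depends on both $a$ and $b$, so (3) allows us to apply Lemma 4. Lemma 2, with key $i$ as the probe and the other added keys fixed, shows that the average of $D_i$ over this conditioning is $O(\sigma^2)$. Hence replacing $\theta$ by $0$ changes the view by $O(|\theta|\sigma\sqrt N)$ in total variation.

Let $B_N=\mathrm{Bin}(N,3/4)-3N/4$ and $g_N(y)=E\,g(y+B_N)$. Take $\theta=-4k/N$ and apply (2). For integers $|k|\le N/8$, we obtain
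$$|g_N(y+k)-g_N(y)|=O\Big(\frac{\sigma|k|}{\sqrt N}+\frac{|k|}N+\frac1{\sqrt N}+\frac N\mu\Big). \tag{8}$$
For larger $|k|$, the bound holds trivially because of its second term.

*Step 3: removing the noise.* We have $g_{2N}(y)=E\,g_N(y+B_N)$ and $E|B_N|\le\sqrt N$. Thus (8) gives
$$|g_{2N}(y)-g_N(y)|=O(\sigma+N^{-1/2}+N/\mu). \tag{9}$$
Let $N_0$ be the power of two in $[\eta^{-2},2\eta^{-2})$. If $\eta\mu<N_0$, then $|\Delta|=O(\eta^{-2})$, and summing (7) finishes the proof.

Otherwise, let $N_1\ge N_0$ be the power of two in $(\eta\mu/2,\eta\mu]$. For $y\in\{0,\Delta\}$, equation (7) gives
$$|g(y)-g_{N_0}(y)|=O(N_0\sigma+N_0/\mu)=O(\eta).$$
Sum (9) over $N=N_0,2N_0,\dots,N_1/2$. Since $\mu\le n$,
$$|g_{N_0}(y)-g_{N_1}(y)|=O(\sigma\log n+N_0^{-1/2}+N_1/\mu)=O(\eta).$$
Finally, (6) and (8) give $|g_{N_1}(\Delta)-g_{N_1}(0)|=O(\eta)$. □

### Proofs of theorems

Take $\eta$ to be $\delta$ divided by a large constant depending on $m$. Choose $c_m$ so that $K\ge C\eta^{-12}$, and put $L=\eta^{-7}$.

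Call a real number $X\ge0$ *typical* for a count $z$ at rate $s$ if $|\sqrt X-\sqrt{sz}|\le1/\eta$, with $X=z$ required when $s=1$. If $X\sim\mathrm{Bin}(z,s)$ and $z>0$, then $E(\sqrt X-\sqrt{sz})^2\le\mathrm{Var}(X)/(sz)\le1$. So a sampled count is typical with probability at least $1-\eta^2$.

For typical $X$ and any $L'\ge L$, the definition gives
$$X\le L'\ \Rightarrow\ z\le2L'/s,\qquad\qquad X>L'\ \Rightarrow\ z\ge L'/(2s), \tag{10}$$
$$X>L\ \Rightarrow\ \big|\lceil X/s\rceil-z\big|\le\frac4\eta\sqrt{z/s}\le6\eta^{5/2}z. \tag{11}$$
Also, the first condition of (6) holds whenever $n\ge\frac12K\log^2K$, since then $n/\log^2n\ge K/18$.

Each decoder below constructs a vector $\hat v$ and returns the answer of $G(\hat v)$. If $\hat v$ cannot be realized in $\Omega$, it answers arbitrarily.

**Proof of Theorem 1** Let $X_t\sim\mathrm{Bin}(v_t,s_t)$ be the observed count of type $t$. Call $t$ *rare* if $s_t<1$ and $X_t\le L$. Set $\hat v_t=0$ for rare types, and $\hat v_t=\lceil X_t/s_t\rceil$ otherwise. We prove the following statement:

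> (∗) For any fixed counts that are typical for $v$, the run $G(\hat v)$ answers in $\mathrm{Ans}(v)$ with probability at least $1-\gamma-\delta/2$.

This suffices, because all counts are typical with probability at least $1-\delta/2$.

Write $\nu_t=\min_{j\in t}|A_j|$. If $s_t=1$, then $\hat v_t=v_t$. Otherwise, (1) gives $\nu_t\ge K\log^2K$ and $1/s_t\le\eta^{12}\nu_t/C$.

Let $v^\circ$ be $v$ with its rare types removed. Start with the keys of $G(v^\circ)$, and add $v_t$ keys of pattern $t\times\{0\}$ for each rare $t$. This run has Venn vector $v$, so it has error at most $\gamma$. By (10), a rare type has $v_t\le2\eta^5\nu_t/C$. In particular, the rare types make up only an $O(\eta)$ fraction of each set. Lemma 3 removes them one at a time, and shows that the run is close to $G(v^\circ)$.

Next, change each remaining $v_t$ with $s_t<1$ to $\hat v_t$, using the move $(t,\emptyset)$. By (11), the change satisfies
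$$|\Delta|\le6\eta^{5/2}v_t,\qquad\Delta^2\le16\eta^{10}v_t\nu_t/C.$$
Every set retains at least half of its original size throughout. Thus (6) holds and Lemma 5 applies. There are fewer than $2^m$ steps in all, so the total distance is $O(\eta)\le\delta/2$. □

**Proof of Theorem 2** Number the sets so that $s_1\le s_2$, and read file 1 first. If $s_1=1$, the decoder knows $v$ and takes $\hat v=v$. Assume $s_1<1$.

Abbreviate the three types by $1$, $2$ and $12$. The sketches reveal their counts $X_1,X_2,X_{12}$ at rate $s_1$. They also reveal $Y=|\mathbf{FRAC}_{s_2}(A_2)|$, which samples $\alpha=|A_2|$ at rate $s_2$. We prove (∗) for these four counts.

Put $\hat\alpha=\lceil Y/s_2\rceil$. If $s_2=1$, then $\hat\alpha=\alpha$. Otherwise $s_2\alpha\ge K$, so (10) and (11) give
$$|\hat\alpha-\alpha|\le4\eta^5\alpha/\sqrt C. \tag{12}$$

Type $1$ is treated as in Theorem 1. If it is rare, its keys start with a fixed pattern and are removed first. Otherwise its count is adjusted last. Among the types $2$ and $12$, the decoder selects one, called $u$, and estimates it as described below. The other type $u'$ receives $\hat v_{u'}=\hat\alpha-\hat v_u$.

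In each case, we show that a run with Venn vector $v$ is close to the canonical run in which $u$ and $u'$ have counts $\hat v_u$ and $\alpha-\hat v_u$. Both sets retain at least half of their sizes throughout.

*Case 1: $X_{12}\le L/\eta$.* Take $u=12$ and $\hat v_u=0$. By (10), $v_{12}\le2\eta^4|A_1|/C$. Draw canonical patterns for $\alpha$ keys of type $2$, and condition on them. Adding the segment $(1,0)$ to $v_{12}$ of these keys produces the true counts. The chosen keys form at most three groups with a common pattern. Apply Lemma 3 to each group with the move $(12,2)$, regarding only type $1$ as canonical. This removes the added segment.

*Case 2: $X_{12}>L/\eta$ and $X_2\le L$.* Take $u=2$ and $\hat v_u=0$. By (10), $v_2\le2\eta^5|A_1|/C$ and $v_2\le4\eta v_{12}$. Start with canonical patterns for type $12$, and the pattern $\{(2,0)\}$ for all keys of type $2$. Lemma 3 lets us add $(1,0)$ to the latter keys. Lemma 1 then makes all $\alpha$ keys of type $12$ canonical.

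*Case 3: otherwise.* Both $X_2$ and $X_{12}$ exceed $L$. Let $u$ have the smaller observed count, and put $\hat v_u=\lceil X_u/s_1\rceil$. By (11), $v_u\le2v_{u'}$, so $\mu=\min\{v_2,v_{12}\}\ge v_u/2$. The required change satisfies
$$|\Delta|\le12\eta^{5/2}\mu,\qquad\Delta^2\le32\eta^{10}\mu|A_1|/C.$$
Start with canonical patterns for both types, and apply Lemma 5 with the move $(12,2)$.

In all three cases, type $u'$ now has a count $\mu'\ge\alpha/4$. It remains to change this count by $\hat\alpha-\alpha$, using the move $(u',\emptyset)$. A change is needed only if $s_2<1$, and then both original sets have at least $K\log^2K$ elements. Each set belonging to the type $u'$ currently has at least $\mu'$ elements. Thus (12) implies (6), and Lemma 5 completes the proof. □

**Proof of Theorem 3** The case $s=1$ is immediate. Otherwise, suppose that $X$ is typical, and form $\hat v$ as in Theorem 1. By (∗), $G(\hat v)$ answers in $\mathrm{Ans}(v)$ with probability greater than $1/2$.

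The vector $X/s$ differs from $\hat v$ only in the rare types, each of which has at most $L/s$ keys in $X/s$. The first step of the proof of Theorem 1 shows that $G(\hat v)$ is close to a run with Venn vector $X/s$. It therefore answers in $\mathrm{Ans}(X/s)$ with probability greater than $1/2$ as well, so the two answer sets intersect. The last assertion follows from $\mathcal D(X/s)=\mathcal D(X)$. □

**Proof of Theorem 4** Write $H$ for the relevant function, and use the counts from the proof of Theorem 1 or Theorem 2, respectively.

*Lower bounds.* Take $\delta=1/10$, and suppose that $K\le\kappa/100$. Choose a conflicting pair with $H(v,v')=1/\kappa$. The triangle inequality in Euclidean space gives
$$\big(\sqrt{n_j(v)}-\sqrt{n_j(v')}\big)^2\le\sum_{t\ni j}\big(\sqrt{v_t}-\sqrt{v'_t}\big)^2. \tag{13}$$
In both cases, it follows that the left side is at most $N_j/\kappa$. Hence $n_j(v),n_j(v')\ge N_j/2$, and the scale factors $s_j=2K/N_j<1$ are $K$-safe for both inputs.

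Give the decoder the expected counts under $v$. They are typical for $v$. They are also typical for $v'$, because each squared difference of square roots is at most $2KH(v,v')\le1$. By (∗), the answer lies in each of two disjoint intervals with probability greater than $1/2$, which is impossible. Thus $K>\kappa/100$, and $pS=\Omega(\kappa)$.

*Upper bounds.* Use any scale factors $s_j\ge\min\{1,K'/|A_j|\}$, where $K'$ is a large constant multiple of $\kappa$. Call $w\in\mathcal V$ a candidate if it satisfies these inequalities and the observed counts are typical for it, again with $\delta=1/10$. The true vector is a candidate with probability at least $2/3$.

For two candidates, each term of $H$ is zero or $O(1/K')$. (In (b), use (13) for the size of the set with the smaller scale factor.) So no two candidates conflict. Finitely many pairwise intersecting intervals have a common point, and the decoder returns such a point. □

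**Verification of Table 1** A conflict forces a relative change $\Omega(\epsilon)$ in a set size or in the numerator of the measure. The numerator is $v_{12}$ for Jaccard and cosine, and $v_1+v_2$ for Bray–Curtis. For Jaccard and Bray–Curtis, it is at least $\tau\max_j n_j$. For cosine, it is at least both $\tau^2\max_jn_j$ and $\tau\min_jn_j$. Together with the triangle inequality, as in (13), this gives the upper bounds on $\kappa$.

For the lower bounds, start with sets of equal size and measure $\tau$, and multiply the regions in the numerator by $1+3\epsilon$. This gives a conflict in which both values of $H$ are $O(\epsilon^2\tau)$. For the remaining cosine entry, take $n_2=2v_{12}$ and $n_1=v_{12}/(2\tau^2)$, and move $3\epsilon v_{12}$ elements from type $2$ to type $12$. This gives a conflict with $H_{\rm one}=O(\epsilon^2\tau^2)$. Rounding is negligible for large sets. □

## Discussions

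### Conclusions

For two sufficiently large sets, whatever a one-pass algorithm can reliably conclude about their Venn diagram with $S$ bits can also be concluded from $O(S)$ FracMinHash values. For any fixed number of such sets, sketching followed by screening matches any number of passes, with a number of hashes proportional to passes times memory.

These statements compare hashes with bits. Once the scale factors are fixed, $O(\log K)$-bit fingerprints suffice to obtain the counts that our decoders use. A different encoding may still save this logarithmic factor.

Tolerance of repeats is essential, although our constructions list an element at most twice in any file. On deduplicated input, equality can be tested with a short fingerprint, and odd sketches [14] outperform sampling for nearly identical sets. Our model also allows arbitrary lists of *k*-mers. It does not constrain methods that rely on the overlaps between consecutive *k*-mers of a sequence.

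### Further improvements

The constant $c_m$ in our proof grows exponentially with $m$, and we have not optimized the power of $\delta$. It would be useful to know whether $c_m$ can be made polynomial while the dependence on $S$ stays linear. We have not extended Theorem 2 to three or more sets of very different sizes. The factor $\log^2K$ in (1) comes only from summing (9) over scales, and the methods of [18] may remove it. Finally, measures that use *k*-mer abundances are outside the scope of these results.
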